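# An Exponential Lower Bound for Newton's Method with Exact or Strong Wolfe Line Search in the Power Penalty Approach to Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The power penalty approach replaces a horizontal linear complementarity problem by an equation containing the term $\lambda[y]_+^{1/k}$. We prove that Newton's method can need exponentially many steps on this equation. For every fixed $k>0$ we construct solvable, symmetric, monotone problems of order $4m+1$ and polynomial encoding length on which the first $2^{m-1}$ iterates remove at most one percent of the initial infeasibility. This holds for exact line search on the convex penalty function, for every strong Wolfe line search with a fixed constant, and for every sequence of parameters $\lambda\ge1$. When $k=1$ it also holds for unit steps and Armijo backtracking. A second family needs as many steps after a warm start at the exact solution for a parameter smaller by a fixed factor. For $k>1/2$ and a bounded range of $\lambda$, the matrix can be taken positive definite. It follows that Han's finite algorithm for linear inequalities, and Newton's method with exact line search for Huber regression, are exponential in the worst case.

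**Keywords:** Horizontal linear complementarity problem, iteration complexity, line search, Newton's method, power penalty methods

## INTRODUCTION

We study the cost of solving the following Horizontal Linear Complementarity Problem (HLCP) by penalization.

**Problem 1:** For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, find $x,y\in\mathbb R^n$ with

$$Ax-By=q,\qquad x\le0,\qquad y\le0,\qquad x^Ty=0. \tag{1}$$

Monotone problems of this form include linear and convex quadratic programs. Interior-point methods solve them with polynomially many Newton steps (Kojima *et al.*, 1989; Zhang, 1994; see Ma *et al.*, 2026, for recent work).

The power penalty approach instead replaces the last three conditions of (1) by $x+\lambda[y]_+^{1/k}=0$. Wang and Yang (2008) analyzed it for linear problems and Huang and Wang (2010) for nonlinear ones. Hu *et al.* treated Problem 1 and proved an error bound $O(\lambda^{-k/2})$ under a positive definiteness assumption. These results concern the exact solution of the penalty equation. To compare the approach with interior-point methods, one must also count the Newton steps needed to reach that solution.

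This question already arises for $k=1$ and symmetric data, where one minimizes a convex piecewise quadratic function. Newton's method with a line search is then the basis of the algorithms of Han (1980) for linear inequalities, Madsen and Nielsen (1990) for Huber regression, and Mangasarian (2002, 2004) for classification and linear programming. Their finite termination theorems give no polynomial bound on the number of steps.

The closest negative results that we know concern other algorithms or other functions. Pivoting methods can be exponential (Klee and Minty, 1972; Murty, 1978; Fathi, 1979), as can regularization paths (Gärtner *et al.*, 2012) and policy iteration (Friedmann, 2009; Fearnley, 2010). The undamped Newton-min method can cycle (Ben Gharbia and Gilbert, 2012), and with the Harker–Pang line search it can need $n$ steps (Dussault *et al.*, 2019). Newton's method with a Wolfe line search can fail on specially constructed strictly convex functions (Jarre and Toint, 2016). However, we know of no superpolynomial lower bound for Newton's method with exact line search on a convex penalty function.

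In this study we prove an exponential bound for every fixed $k>0$. It covers exact and strong Wolfe line searches on the penalty function and, when $k=1$, unit steps.

- Theorem 1 starts from the unpenalized solution and allows an arbitrary parameter $\lambda\ge1$ at each step.
- Theorem 2 starts from the exact penalized solution and increases $\lambda$ by a fixed factor.
- For $k>1/2$ and bounded $\lambda$, both results hold under the assumption of Hu *et al.*
- For $k=1$, the number of steps is linear in the condition number up to logarithmic factors (Corollary 2).

The construction uses a deformed cube in the manner of Klee and Minty. Newton's method treats every violated inequality as an equation, and ordinarily discards at once those that obstruct progress. We give each facet a slightly tilted copy, so that when one copy is discarded the other becomes violated. The iterates then follow exponentially many edges of the cube. Repeatedly postponing a profitable move is also the principle behind the examples of Friedmann and Fearnley, although our mechanism is different.

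We write $[y]_+=\max\{y,0\}$, take powers componentwise, and put $p=1/k$. The next section describes the method and the instances. The section after it analyzes the iterates.

## THE PROBLEM AND ITS PENALTY FORMULATION

All our instances have $B=I$ and come from a projection problem.

**Problem 2:** Minimize $\frac12\|u-\bar u\|_2^2$ subject to $Cu\le d$, where $C$ has $n$ rows.

Put $A=CC^T$ and $q=d-C\bar u$. To a pair with $Ax-y=q$ we associate $u=\bar u+C^Tx$, so that $y=Cu-d$.

**Problem 3:** For $\lambda>0$, find $(x_\lambda,y_\lambda)$ with

$$Ax_\lambda-y_\lambda=q,\qquad x_\lambda+\lambda[y_\lambda]_+^p=0. \tag{2}$$

The corresponding penalty function is

$$f_\lambda(u)=\frac12\|u-\bar u\|_2^2+\frac{\lambda}{p+1}\|[Cu-d]_+\|_{p+1}^{p+1}
=\frac12x^TAx+\frac{\lambda}{p+1}\|[y]_+\|_{p+1}^{p+1}.$$

Let $D$ be diagonal, with $D_{ii}=py_i^{p-1}$ if $y_i>0$ and $D_{ii}=0$ otherwise. At a pair with $Ax-y=q$, Newton's method for (2) solves

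$$A\Delta x=\Delta y,\qquad \Delta x+\lambda D\Delta y=-x-\lambda[y]_+^p \tag{3}$$

and moves to $(x,y)+\alpha(\Delta x,\Delta y)$ for a step length $\alpha>0$.

**Proposition 1:** If Problem 2 is feasible, then Problem 1 is solvable. Problem 3 has a unique solution, and its associated point minimizes $f_\lambda$. System (3) has a unique solution, and $\Delta u=C^T\Delta x$ is the Newton direction of $f_\lambda$:

$$(I+\lambda C^TDC)\Delta u=-\nabla f_\lambda(u).$$

**Proof:** Conditions (1) are the optimality conditions of Problem 2, with multiplier $-x$. The function $f_\lambda$ is strongly convex. Its stationarity equation says that $u=\bar u+C^Tx$ with $x=-\lambda[Cu-d]_+^p$, which is (2). The eigenvalues of $DA$ are nonnegative, so $I+\lambda DA$ is invertible. Multiplying the second equation of (3) by $C^T$ gives the last assertion. ∎

We now construct $C$, $d$ and $\bar u$. Fix $k>0$ and rational numbers $c\in(0,1)$ and $\theta>1$. Here $c$ will be the line search constant, and $\theta$ is needed only in Theorem 2. For an integer $m\ge2$, let

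$$\gamma=m^{-N},\qquad \delta=\gamma^2,\qquad \varepsilon=\gamma^3,\qquad L=2^m/\varepsilon,\qquad \mu_0=\varepsilon/L,$$

$$\rho=\frac{1-c}{2},\qquad r=\frac{\rho}{2-\rho+\delta},\qquad F_0=\min\{\rho/3,\,2^{-p}\},\qquad M_0=30m+(10/F_0)^p .$$

Constants in $O(\cdot)$ depend only on $k,c,\theta$. The notation $O^*(\cdot)$ allows a further factor $m^{O(1)}$, independent of $N$. Vector estimates are in the maximum norm unless stated otherwise. The integer $N$ is a sufficiently large constant, chosen last. Thus each $O^*(\gamma)$ term below is smaller than any required constant, and each $O^*(\varepsilon)$ term is smaller than $\delta/2$.

For $w=(w_0,\dots,w_m)$, define the affine functions

$$s_1(w)=-1,\qquad s_j(w)=m(w_0-1)+2^{1-j}w_{j-1}+\sum_{i=0}^{j-2}(1-2^{-i}w_i)\quad(2\le j\le m).$$

We use $n=4m+1$ inequalities $g_i(w)\le0$, with weights $\kappa_i$ as follows.

| Name | $g_i(w)$ | $\kappa_i$ |
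|---|---|---|
| link $(j,\sigma,b)$ | $\sigma w_j-w_{j-1}-2^{j-1}+b\,\varepsilon s_j(w)$ | $M\varepsilon^{-p}$ |
| two springs | $\pm w_0-(1-\rho)$ | $(1+O(\varepsilon))\,r\rho^{-p}$ |
| load | $w_m+L$ | $(1+O(\varepsilon))\,WL^{-p}$ |

A link has a *level* $j\in\{1,\dots,m\}$, a *side* $\sigma\in\{\pm1\}$ and an index $b\in\{0,1\}$. Side $-1$ of level $m$ is omitted. We take $M\in[M_0,2M_0]$, and the number $1\le W=O(1)$ is specified later. The tolerances in the weights allow us to make every $(\kappa_i/\mu_0)^{1/(p+1)}$ a rational number of length $O(m)$.

To obtain positive definite instances, we add variables $\zeta\in\mathbb R^n$ and a parameter $\eta\ge0$, and write $u=(w,\zeta)$. If $\eta=0$, then $\zeta$ is omitted. The *value*, *force* and *stiffness* of inequality $i$ at $u$ are

$$v_i=g_i(w)+\eta\zeta_i,\qquad F_i=\kappa_i[v_i]_+^p,\qquad 
\omega_i=\begin{cases}F_i/v_i,&v_i>0,\\0,&v_i\le0.\end{cases}$$

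Define $C$ and $d$ by $(Cu-d)_i=(\kappa_i/\mu_0)^{1/(p+1)}v_i$. Then

$$E(u):=\sum_i\kappa_i[v_i]_+^{p+1}=\mu_0\|[y]_+\|_{p+1}^{p+1}. \tag{4}$$

The point $u^f$ given by $w=(0,\dots,0,-L)$ and $\zeta=0$ is feasible. If $\eta>0$, then $C$ has full row rank and $A$ is positive definite.

Next, choose a rational $\tilde v>0$ of length $O(m)$ with $M(\tilde v/\varepsilon)^p=r(1+O(\varepsilon))$. Since $M\ge4^p$, we have $\tilde v\le\varepsilon/4$. Define $\tilde u=(\tilde w,0)$ by setting $\tilde w_0=1$ and giving the links $(1,1,0)$ and $(j,1,1)$, $j\ge2$, the value $\tilde v$. This determines $\tilde w_1,\dots,\tilde w_m$ successively, and induction gives $|\tilde w_j-2^j|\le3j\varepsilon$.

Finally, let $e_0,\dots,e_m$ be the unit vectors, and put $\bar u=\tilde u-(h,0)/\mu_0$ for a vector $h=-(W-1)e_m+O^*(\varepsilon)$ specified later. We analyze Newton steps for functions

$$\Phi(u)=\frac{\mu}{2}\|u-\tilde u\|_2^2+h^Tw+\frac{E(u)}{p+1}, \tag{5}$$

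where

$$0\le\mu\le\mu_0,\qquad\text{and either }\ \eta=0,\ \text{ or }\ p<2\ \text{ and }\ 0<\eta\le\gamma\mu. \tag{6}$$

In particular $\eta\le\varepsilon^2$. If $h=0$ or $\lambda=1$, then $(\mu_0/\lambda)f_\lambda$ equals (5) with $\mu=\mu_0/\lambda$, up to an additive constant.

## CONVERGENCE ANALYSIS

We first state the assumption of Hu *et al.* and our assumption on the step lengths.

**A1:** For some $\beta$, the matrix $\begin{pmatrix}A&-B\\ I-\beta A&\beta B\end{pmatrix}$ is positive definite.

**A2:** Each step length $\alpha>0$ satisfies

$$|\nabla f_\lambda(u+\alpha\Delta u)^T\Delta u|\le c\,|\nabla f_\lambda(u)^T\Delta u|. \tag{7}$$

When $k=1$, the choice $\alpha=1$ is also allowed at any step. For a function $\Phi$, the same condition is used with $\Phi$ in place of $f_\lambda$.

**Remark 1:** For $B=I$, the quadratic form in A1 is $x^TAx-\beta y^TAx+\beta\|y\|_2^2$. If $A$ is symmetric positive definite, then A1 holds with $0<\beta<4/\|A\|_2$.

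**Remark 2:** Condition (7) is the strong Wolfe curvature condition (Nocedal and Wright, 2006), and exact line search satisfies it. Increasing $c$ admits more steps, so taking $c$ rational loses nothing.

The iterates will stay close to the points $z^t\in\mathbb R^{m+1}$ defined by

$$z_j^t=2^j-2\operatorname{dist}(t,2^{j+1}\mathbb Z),\qquad t=0,1,2,\dots$$

Put $a^t=(z^{t+1}-z^t)/2\in\{\pm1\}^{m+1}$ and $\sigma_j^t=\operatorname{sgn}(z_j^t+z_j^{t+1})$ for $j\ge1$.

**Lemma 1:** Let $0\le t<2^{m-1}$ and $1\le j\le m$.

(a) We have $z_0^t=(-1)^t$ and $z_{j-1}^t=|z_j^t|-2^{j-1}$. The number $z_j^t$ is even, and it vanishes exactly when $t$ is an odd multiple of $2^{j-1}$.

(b) We have $\sigma_m^t=1$, $a_m^t=-1$, $a_{j-1}^t=\sigma_j^ta_j^t$ and $a_0^t=-z_0^t$. Also, $a_{j-1}^t=1$ exactly when $|z_j^{t+1}|>|z_j^t|$, and $\sigma_j^{t+1}\ne\sigma_j^t$ exactly when $z_j^{t+1}=0$.

(c) We have $1\le|s_j(z^t)|\le2m-1$, and $s_j(z^t)=-1$ if $z_j^t=0$. The signs of $s_j(z^t)$ and $s_j(z^{t+1})$ differ exactly when $z_j^t$ and $z_j^{t+1}$ are both nonzero.

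**Proof:** If $\ell=\operatorname{dist}(t,2^{j+1}\mathbb Z)$, then $\operatorname{dist}(t,2^j\mathbb Z)=\min\{\ell,2^j-\ell\}$. This gives (a). Part (b) follows because $z_j^t$ moves back and forth between $\pm2^j$ in steps of size 2.

For $j=1$, part (c) holds because one of $z_1^t,z_1^{t+1}$ is zero. For $j\ge2$, write $s_j=m(w_0-1)-1+R_j$, where

$$R_j(w)=(1+2^{1-j}w_{j-1})+\sum_{i=0}^{j-2}(1-2^{-i}w_i).$$

At $z^t$, each of these $j$ terms lies in $[0,2]$. If $t$ is an odd multiple of $2^{j-1}$, all of them vanish. If $t$ is an odd multiple of $2^i$ with $i\le j-2$, the term with index $i$ equals 2. If $2^j$ divides $t$, the first term equals 2. Hence $s_j(z^t)\in[1-2m,-1]$ for odd $t$. For even $t$, it equals $-1$ if $z_j^t=0$, and otherwise lies in $[1,2m-1]$. ∎

On either side of level $j$, call the link with $b=1$ the *leader* at time $t$ if $s_j(z^t)>0$. Otherwise the leader is the link with $b=0$. The other link is the *trailer*. By Lemma 1(c), whenever $w=z^t+O(\delta)$ and $\zeta=O(1)$,

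$$0.9\,\varepsilon\le v_{\rm leader}-v_{\rm trailer}\le2m\varepsilon. \tag{8}$$

Let $V=3\delta$ if $p=1$, and $V=3m\varepsilon$ otherwise. We call $u$ *$t$-regular* if the following conditions hold.

- **(R1)** $\|w-z^t\|_\infty\le2\delta$ and $\|\zeta\|_\infty\le1$.
- **(R2)** At every level $j$, the links on side $-\sigma_j^t$ have values at most 0. On side $\sigma_j^t$, the leader has value in $(0,V]$, and the trailer has value at most 0 if $z_j^{t+1}=0$.
- **(R3)** If $p>1$, the leader on side $\sigma_j^t$ has force at least $F_0$. This force is at most 1 if $z_j^t=0$.

Every point within distance $\varepsilon^2$ of $\tilde u$ is $0$-regular. Indeed, its leaders on side $+1$ have value $\tilde v(1+O^*(\varepsilon))$ and force $r(1+O^*(\varepsilon))\ge\rho/3$, and all its other links have negative values.

At a $t$-regular point, the stiffness $\omega$ of the leader on side $\sigma_j^t$ satisfies

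$$\omega\ge10/\varepsilon. \tag{9}$$

For $p\le1$ this follows from $\omega\varepsilon=M(v/\varepsilon)^{p-1}\ge M/(3m)$. For $p>1$ it follows from $\omega\varepsilon=F^{1-k}M^k\ge F_0M^k$.

In the next three lemmas, $u$ is $t$-regular, $t+1<2^{m-1}$, and $\Phi$ satisfies (5) and (6). We drop the superscript $t$ from $a$ and $\sigma$. Let $\Delta u$ be a Newton direction of $\Phi$, and put

$$\hat u=(\hat w,\hat\zeta)=u+p\,\Delta u,\qquad \hat v_i=v_i(\hat u),\qquad \varphi_i=\omega_i\hat v_i,$$

where the stiffnesses are taken at $u$. Let $U_j$ be the sum of $\varphi_i$ over the two links on side $\sigma_j$ of level $j$.

**Lemma 2:** There is a number $\xi=O(\delta)$, with $\xi=\delta$ if $p=1$, such that

$$\hat w=z^{t+1}+\xi a+O^*(\varepsilon),\qquad U_j=a_{j-1}+O^*(\varepsilon).$$

The links on the sides $\sigma_j$ have values $O^*(\varepsilon)$ at $\hat u$. Moreover, $\varphi=O^*(1)$ and $\hat\zeta=O(1)$.

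**Proof:** The Newton matrix is $\mu I+p\sum_i\omega_i\nabla v_i\nabla v_i^T$. Substituting $\Delta u=k(\hat u-u)$ in the Newton equation gives

$$\sum_i\varphi_i\nabla g_i+h+\mu\big(w-\tilde w+k(\hat w-w)\big)=0 \tag{10}$$

and, if $\eta>0$,

$$\zeta+k(\hat\zeta-\zeta)=-(\eta/\mu)\varphi. \tag{11}$$

The only inequalities that can have nonzero stiffness are the links on the sides $\sigma_j$, the load, and the spring $S$ with $g_S=z_0^tw_0-(1-\rho)$. The load has stiffness $(W/L)(1+O(\varepsilon))$. Since $v_S=\rho+O(\delta)$,

$$1/\omega_S=(2-\rho+\delta)(v_S/\rho)^{1-p}(1+O(\varepsilon))=2-\rho+\xi+O(\varepsilon) \tag{12}$$

for a number $\xi$ as in the statement.

Put $X=1+\|\hat w-z^t\|_\infty+\max_j|U_j|$ and $Y=\|\varphi\|_\infty$. By (11), $\hat\zeta=O(1+\gamma Y)$. Index the two links on side $\sigma_j$ by $b=0,1$. Then

$$\varphi_1=\frac{\omega_1}{\omega_0+\omega_1}U_j+\frac{\omega_0\omega_1}{\omega_0+\omega_1}(\hat v_1-\hat v_0),\qquad \varphi_0=U_j-\varphi_1,$$

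$$\hat v_1-\hat v_0=\varepsilon s_j(\hat w)+O\big(\varepsilon^2(1+Y)\big),\qquad s_j(\hat w)=O^*(X).$$

If both stiffnesses are positive, then (8) places the leader's value in $[0.9\varepsilon,V]$, so its stiffness is $O^*(1/\varepsilon)$. Thus $\omega_0\omega_1/(\omega_0+\omega_1)=O^*(1/\varepsilon)$ in all cases. It follows that $\varphi_i=O^*(X+\varepsilon Y)$ for every link. The same bound holds for the spring and the load. Therefore $Y=O^*(X)$, and the load has $\varphi_i=W+O^*(\varepsilon X)$.

In (10), the terms containing $\varepsilon\nabla s_j$ or $\mu$ are $O^*(\varepsilon X)$. The components of (10) therefore read

$$1+U_m=O^*(\varepsilon X),\qquad \sigma_jU_j-U_{j+1}=O^*(\varepsilon X)\quad(1\le j<m),\qquad z_0^t\varphi_S-U_1=O^*(\varepsilon X).$$

Lemma 1(b) gives $U_j=a_{j-1}+O^*(\varepsilon X)$ and $\varphi_S=-1+O^*(\varepsilon X)$. Together with (12), this yields

$$\hat w_0=z_0^t+(2+\xi)a_0+O^*(\varepsilon X).$$

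The number $U_j/(\omega_0+\omega_1)$ is a weighted mean of $\hat v_0$ and $\hat v_1$. It is $O(\varepsilon X)$ by (9), and the two values differ by $O^*(\varepsilon X)$. So both values are $O^*(\varepsilon X)$, and

$$\sigma_j\hat w_j-\hat w_{j-1}-2^{j-1}=O^*(\varepsilon X)\qquad(1\le j\le m).$$

The left sides vanish on the line through $z^t$ with direction $a$. Hence $\hat w=z^t+(2+\xi)a+O^*(\varepsilon X)$. We conclude that $X\le5+O^*(\varepsilon X)$, so $X\le6$, and all assertions follow. ∎

If $\mu=0$ and $h=0$, then (10) is a system of normal equations and so is solvable. Lemma 2 bounds all its solutions, so the Newton direction is unique in this case too.

Let $J<m$ be the unique level with $z_J^{t+1}=0$. We call $(J,-\sigma_J,0)$ the *entering link*. It is the leader of its side at time $t+1$.

**Lemma 3:** Let $\alpha$ satisfy A2, and put $u'=u+\alpha\Delta u$. Then $k\alpha=1+O(\delta)$, and $u'$ satisfies (R1) at time $t+1$. The entering link has value in $(0,V]$ at $u'$. If (7) holds, its force lies in $[\rho/3,1]$. If $k=1$, then also

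$$\Phi(u+\Delta u)\le\Phi(u)+\tfrac12\nabla\Phi(u)^T\Delta u. \tag{13}$$

**Proof:** Put $u(\tau)=u+\tau(\hat u-u)$ and $\psi(\tau)=\Phi(u(\tau))$, so that $u'=u(k\alpha)$. By Lemma 2, $w(\tau)=z^t+2\tau a+O(\delta)$ and $\zeta(\tau)=O(1)$ for $0\le\tau\le2$.

We list the contributions to $\psi'$ at $\tau=0$ and at $\tau=1+O(\delta)$.

- The load and the term $h^Tw$ together contribute $-2+O(\delta)$.
- The quadratic term contributes $O^*(\mu2^m)=O^*(\varepsilon^2)$.
- The springs contribute $-2r+O(\delta)$ at $\tau=0$, and $2r+O(\delta)$ at $\tau=1+O(\delta)$.
- The links on the sides $\sigma_j$ have values $O^*(V)$ at both $u$ and $\hat u$. They contribute $O^*(\varepsilon^{-p}V^{p+1})=O^*(\gamma)$.
- The links on the sides $-\sigma_j$ contribute nothing at $\tau=0$. At $\tau=1+O(\delta)$ their values are $-2|z_j^{t+1}|+O(\delta)$, so only level $J$ can contribute. The two values at that level increase at rate $4+O(\delta)$.

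Let $F(\tau)$ be the total force on side $-\sigma_J$ of level $J$. We obtain

$$\psi'(0)=-2(1+r)+O^*(\gamma), \tag{14}$$

$$\psi'(\tau)=-2(1-r)+(4+O(\delta))F(\tau)+O^*(\gamma)\qquad\text{for }\tau=1+O(\delta). \tag{15}$$

The definitions of $\rho$ and $r$ give

$$c(1+r)=1-3r+O(\delta). \tag{16}$$

Suppose that (7) holds. Let $\tau_0$ and $\tau_1$ be the parameters at which the entering link has value $0$ and $\varepsilon/2$. Both are $1+O(\delta)$. By (8), its trailer has negative value on $[\tau_0,\tau_1]$. Hence $F(\tau_0)=0$ and $F(\tau_1)=M2^{-p}\ge30$. From (14)–(16),

$$\psi'(\tau_0)<-c|\psi'(0)|,\qquad \psi'(\tau_1)>c|\psi'(0)|.$$

Since $\psi$ is convex, $\tau_0<k\alpha<\tau_1$. The entering link therefore has value in $(0,\varepsilon/2)$ at $u'$. Substituting (14)–(16) in (7) gives

$$r-O^*(\gamma)\le F(k\alpha)\le1-2r+O^*(\gamma).$$

As $r\ge\rho/2$, this force lies in $[\rho/3,1]$.

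Thus $k\alpha=1+O(\delta)$ for both kinds of step allowed by A2. Using $\delta^2\le\varepsilon$, we get

$$w'=\hat w+(k\alpha-1)(\hat w-w)=z^{t+1}+\xi'a+O^*(\varepsilon),\qquad \xi'=\xi+2(k\alpha-1).$$

The entering link has value $2\xi'+O^*(\varepsilon)$ at $u'$. Under (7) this forces $\xi'=O^*(\varepsilon)$. For $k=\alpha=1$ we have $\xi'=\delta$, so the value lies in $(0,3\delta]$. In either case $\|w'-z^{t+1}\|_\infty\le2\delta$.

If $\eta>0$, then (11) gives $\zeta'=(1-\alpha)\zeta-\alpha(\eta/\mu)\varphi$. Since $0<p<2$, we have $\|\zeta'\|_\infty\le|1-p|+O^*(\gamma)\le1$. This proves (R1).

Finally, let $k=1$. Between $u$ and $\hat u$, the load term and $h^Tw$ together decrease by $2+O(\delta)$. The sum of the spring terms changes by $O(\delta)$, and the remaining terms change by $O^*(\gamma)$. Since $r<1/3$, inequality (13) follows from (14). ∎

**Lemma 4:** The point $u'$ is $(t+1)$-regular.

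**Proof:** Only (R2) and (R3) remain to be checked. Fix a level $j$. Let $\omega$ and $\bar\omega$ be the stiffnesses at $u$ of the leader and the trailer on side $\sigma_j$. Let $v'$ and $\bar v'$ be the values of these same two links at $u'$.

Their forces at $u$ are at most $M(V/\varepsilon)^p=O^*(1/\gamma)$, and values are affine in $u$. Lemmas 2 and 3 give

$$U':=\omega v'+\bar\omega\bar v'=k\alpha\,U_j+(1-k\alpha)\,O^*(1/\gamma)=a_{j-1}+O^*(\gamma).$$

So $U'$ has the sign of $a_{j-1}$, and $0.9\le|U'|\le1.1$. Put $G=|v'-\bar v'|$. By (8) and (9),

$$0.9\varepsilon\le G\le2m\varepsilon,\qquad \omega G\ge9,\qquad |U'|/\omega\le0.11\varepsilon. \tag{17}$$

If $z_j^{t+1}\ne0$, then $\sigma_j^{t+1}=\sigma_j$, and the links on the opposite side have values at most $-4+O(\delta)$ at $u'$. There are three cases.

*Case 1: $z_j^t\ne0$ and $z_j^{t+1}\ne0$.* The leader and trailer exchange roles, so $\bar v'=v'+G$ and

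$$\bar v'=\frac{U'+\omega G}{\omega+\bar\omega},\qquad v'=\frac{U'-\bar\omega G}{\omega+\bar\omega}.$$

By (17), the new leader has value $\bar v'\in(0,V]$. If $p>1$, then $\bar\omega\le\omega$, so $\bar v'\ge\varepsilon/4$ and its force is at least $M4^{-p}\ge F_0$. If $z_j^{t+2}=0$, then $|z_j^t|=4$ and $|z_j^{t+1}|=2$. In that event $U'<0$, so the new trailer has value $v'<0$, as required.

*Case 2: $z_j^t=0$.* Now $U'>0$ and the leader is unchanged. Hence

$$v'=\frac{U'+\bar\omega G}{\omega+\bar\omega}\in(0,V],\qquad \bar v'=\frac{U'-\omega G}{\omega+\bar\omega}<0.$$

If $p>1$, the leader's force $F$ at $u$ is at most 1. Its value at $u$ is then at most $\varepsilon/4$, so $\bar\omega=0$ by (8). Thus $v'=U'/\omega$, and the new force is $(U')^pF^{1-p}\ge0.9^p\ge F_0$.

*Case 3: $z_j^{t+1}=0$.* Here $j=J$, $U'<0$, and the leader is unchanged. By (R2), $\bar\omega=0$. Therefore $\bar v'<v'=U'/\omega<0$, so both links on the old side are satisfied. The leader on the new side is the entering link, which meets (R2) and (R3) by Lemma 3. The condition on its trailer is vacuous because $z_j^{t+2}\ne0$. ∎

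We can now prove the main results. By (13), when $k=1$ they include Armijo backtracking from $\alpha=1$ with any sufficient decrease constant at most $1/2$.

**Theorem 1:** Fix $k>0$ and $c\in(0,1)$. For every $m\ge2$ there is a solvable instance of Problem 1 of order $n=4m+1$, with $B=I$, $A$ symmetric positive semidefinite, and rational data of length polynomial in $m$, that has the following property.

Start Newton's method (3) at $(x^0,y^0)=(0,-q)$. At step $t$, use any penalty parameter $\lambda_t\ge1$ and any step length satisfying A2. Then

$$\|[y^t]_+\|_{1+1/k}\ge0.99\,\|[y^0]_+\|_{1+1/k}\qquad\text{for all }t<2^{m-1},$$

whereas

$$\|[y_\lambda]_+\|_{1+1/k}\le0.01\,\|[y^0]_+\|_{1+1/k}\qquad\text{for all }\lambda\ge1.$$

If $k>1/2$ and all $\lambda_t$ are bounded by a prescribed integer $\Lambda$, then $A$ can be taken positive definite, so that A1 holds. The data then have length polynomial in $m$ and $\log\Lambda$.

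**Proof:** Take $W=1$ and $h=0$. Take $\eta=0$ for the first assertion and $\eta=\gamma\mu_0/\Lambda$ for the positive definite version. Problem 1 is solvable because $u^f$ is feasible.

The starting point is $u^0=\bar u=\tilde u$, which is $0$-regular. By Proposition 1, step $t$ is a Newton step for (5) with $\mu=\mu_0/\lambda_t$, and (6) holds. Regularity does not depend on $\mu$. Lemma 4 therefore shows by induction that $u^t$ is $t$-regular for all $t<2^{m-1}$.

At a regular point, the load contributes $(1+O(\varepsilon))L$ to $E$, and the other inequalities contribute $O(1)$. Hence

$$E(u^t)=(1+O(\varepsilon))L\qquad(0\le t<2^{m-1}). \tag{18}$$

On the other hand, $\|u^f-\tilde u\|_2\le2L$, so for every $\mu\le\mu_0$,

$$0\le\min\Phi\le\Phi(u^f)\le2\mu_0L^2=2\varepsilon L. \tag{19}$$

Thus $E\le2(p+1)\varepsilon L$ at the solution of Problem 3. Both inequalities follow from (4). ∎

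One might hope to avoid this behavior by increasing $\lambda$ geometrically and solving each equation before moving on. The next theorem shows that a single such increase can already be expensive.

**Theorem 2:** Fix $k>0$, $c\in(0,1)$ and a rational $\theta>1$. For every $m\ge2$ there is a solvable instance of Problem 1 of order $4m+1$, with $B=I$, $A$ symmetric positive semidefinite, and rational data of length polynomial in $m$, that has the following property.

Start at the exact solution of Problem 3 for $\lambda=1$, and apply Newton's method with $\lambda=\theta$ and step lengths satisfying A2. Then

$$f_\theta(u^t)-\min f_\theta\ge0.99\,\big(f_\theta(u^0)-\min f_\theta\big)\qquad\text{for all }t<2^{m-1}.$$

If $k>1/2$, then $A$ can be taken positive definite.

**Proof:** Replacing $(A,\lambda)$ by $(A/\theta,\theta\lambda)$ multiplies $x$ and the penalty function by $\theta$. It leaves $y$ and the admissible step lengths unchanged. So it suffices to treat the increase from $\lambda=1/\theta$ to $\lambda=1$, after which $\mu=\mu_0$.

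Take $W=(\theta+r)/(\theta-1)$. Take $\eta=\varepsilon^3\mu_0$ if $k>1/2$, and $\eta=0$ otherwise. At $\tilde u$, the violated spring and the $m$ violated links all have force $r+O(\varepsilon)$. Their gradients telescope, and adding the load gives

$$\sum_iF_i\nabla g_i=(W+r)e_m+O^*(\varepsilon)=\theta(W-1)e_m+O^*(\varepsilon).$$

Choose a rational $h$ of polynomial length with $\|\theta h+\sum_iF_i\nabla g_i\|_2\le\varepsilon^3\mu_0$. Then $h=-(W-1)e_m+O^*(\varepsilon)$, as the construction requires.

The starting point $u^0$ minimizes

$$\theta\Big(\frac{\mu_0}{2}\|u-\tilde u\|_2^2+h^Tw\Big)+\frac{E(u)}{p+1}.$$

This function is $\theta\mu_0$-strongly convex, and its gradient at $\tilde u$ is $O^*(\varepsilon^3\mu_0)$. Hence $\|u^0-\tilde u\|_2\le\varepsilon^2$, and $u^0$ is $0$-regular. By Lemma 4, $u^t$ is $t$-regular for all $t<2^{m-1}$. Each such point satisfies

$$\Phi(u^t)=\Phi(\tilde u)+O(2^m)=\Phi(\tilde u)+O(\varepsilon L).$$

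Now start from $\tilde u$ and decrease only $w_m$, by an amount $\ell\in[0,L]$. No link or spring increases in value. The derivative of $\Phi$ with respect to $\ell$ is therefore at most

$$-W(1-\ell/L)^p+(W-1)+O^*(\varepsilon).$$

This is at most $-1/2$ for $\ell\le c_0L$, where $c_0>0$ depends only on $k$ and $\theta$. Thus $\Phi(\tilde u)-\min\Phi\ge c_0L/2$, and the ratio of the two gaps in the statement is $1-O(\varepsilon)$. ∎

**Corollary 1:** For every $m\ge2$ there is a consistent rational system of $4m+1$ linear inequalities in $m+1$ unknowns, of polynomial length, on which Han's algorithm started at the origin takes at least $2^{m-1}$ steps. The same bound holds for Newton's method with exact line search on a Huber regression problem with $8m+2$ residuals and $m+1$ unknowns.

**Proof:** Han's algorithm takes the least-squares direction for the violated inequalities and minimizes $\|[Cu-d]_+\|_2^2$ along it. This is our iteration with $k=W=1$, $h=0$ and $\mu=\eta=0$. Translate $\tilde u$ to the origin and apply Lemma 4. The load remains violated for all $t<2^{m-1}$. For $k=1$ we have $\bar\omega\in\{0,M/\varepsilon\}$, so the formulas in Lemmas 3 and 4 show that no value is ever exactly zero at an iterate. The treatment of tight inequalities is therefore immaterial.

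Let $H_R(s)$ equal $s^2/2$ for $|s|\le R$ and $R|s|-R^2/2$ otherwise. For $|s|\le R$,

$$H_R(s-R)+H_R(s+2R)=\tfrac12[s]_+^2+2R^2.$$

By (R1), some integer $R$ of polynomial length exceeds every $|y_i^t|$ with $t<2^{m-1}$. Summing the identity over the rows gives a convex Huber objective. Up to a constant, it agrees with $\frac12\|[Cu-d]_+\|_2^2$ on an open convex set containing these iterates. It therefore has the same Newton directions and the same minimizers along them. ∎

For $k=1$, the eigenvalues of every Newton matrix of $f_\lambda$ lie between $1$ and the condition number $K=1+\lambda\|A\|_2$.

**Corollary 2:** Let $k=1$ and fix $c\in(0,1)$. For every sufficiently large $K$ there are an instance of order $O(\log K)$ and a parameter $\lambda$, with condition number $K$, on which Newton's method under A2, started at $(0,-q)$, needs at least $K/(\log K)^{O(1)}$ steps to halve $f_\lambda-\min f_\lambda$. For runs of unit steps that satisfy Armijo's condition with a fixed constant $c_1\in(0,1/2]$, this is optimal up to the logarithmic factor.

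**Proof:** For the semidefinite instance of Theorem 1,

$$1+\|A\|_2\le1+\sum_i\frac{\kappa_i}{\mu_0}\|\nabla g_i\|_2^2\le2^mm^{N'}$$

for a constant $N'$. Take the largest $m$ with $2^mm^{N'}\le K$, and put $\lambda=(K-1)/\|A\|_2\ge1$. Then $m=O(\log K)$ and $2^{m-1}\ge K/(\log K)^{O(1)}$. By (18) and (19), the gap is not halved for $t<2^{m-1}$.

Conversely, on any instance, a unit step satisfying Armijo's condition decreases $f_\lambda$ by at least

$$\frac{c_1}{K}\|\nabla f_\lambda\|_2^2\ge\frac{2c_1}{K}(f_\lambda-\min f_\lambda).$$

So $O(K/c_1)$ such steps halve the gap. ∎

For comparison, steepest descent halves the gap in $O(K)$ steps and the accelerated gradient method in $O(\sqrt K)$ steps, without solving linear systems (Nesterov, 2004).

## CONCLUSION

For no fixed power $k$ is Newton's method on the penalty equation, with exact or strong Wolfe line search on the penalty function, a polynomial algorithm for monotone complementarity problems. The exponential behavior persists after an exact warm start and, for $k>1/2$, under assumption A1. Interior-point methods solve the same instances in polynomial time.

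The proofs do not cover line searches on the norm of the residual, smoothed penalties, trust-region methods, or step lengths outside A2. We leave open whether one of these modifications admits a polynomial bound.

## REFERENCES

Ben Gharbia, I. and J.C. Gilbert, 2012. Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix. *Math. Program.*, 134: 349-364.

Dussault, J.-P., M. Frappier and J.C. Gilbert, 2019. A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem. *EURO J. Comput. Optim.*, 7: 359-380.

Fathi, Y., 1979. Computational complexity of LCPs associated with positive definite symmetric matrices. *Math. Program.*, 17: 335-344.

Fearnley, J., 2010. Exponential lower bounds for policy iteration. *Proc. ICALP*, pp: 551-562.

Friedmann, O., 2009. An exponential lower bound for the parity game strategy improvement algorithm as we know it. *Proc. LICS*, pp: 145-156.

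Gärtner, B., M. Jaggi and C. Maria, 2012. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.*, 3: 168-195.

Han, S.-P., 1980. Least-squares solution of linear inequalities. Technical Report 2141, Mathematics Research Center, University of Wisconsin-Madison.

Hu, X., C. Huang, A. Luo and H. Chen. A power penalty approach to a horizontal linear complementarity problem.

Huang, C. and S. Wang, 2010. A power penalty approach to a nonlinear complementarity problem. *Oper. Res. Lett.*, 38: 72-76.

Jarre, F. and P.L. Toint, 2016. Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Math. Program.*, 158: 23-34.

Klee, V. and G.J. Minty, 1972. How good is the simplex algorithm? In: *Inequalities III*. Academic Press, New York, pp: 159-175.

Kojima, M., S. Mizuno and A. Yoshise, 1989. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Program.*, 44: 1-26.

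Ma, H., L.A. Végh and A. Vladu, 2026. Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

Madsen, K. and H.B. Nielsen, 1990. Finite algorithms for robust linear regression. *BIT*, 30: 682-699.

Mangasarian, O.L., 2002. A finite Newton method for classification. *Optim. Methods Softw.*, 17: 913-929.

Mangasarian, O.L., 2004. A Newton method for linear programming. *J. Optim. Theory Appl.*, 121: 1-18.

Murty, K.G., 1978. Computational complexity of complementary pivot methods. *Math. Program. Study*, 7: 61-73.

Nesterov, Y., 2004. *Introductory Lectures on Convex Optimization*. Kluwer, Boston.

Nocedal, J. and S.J. Wright, 2006. *Numerical Optimization*. 2nd Edn., Springer, New York.

Wang, S. and X. Yang, 2008. A power penalty method for linear complementarity problems. *Oper. Res. Lett.*, 36: 211-214.

Zhang, Y., 1994. On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem. *SIAM J. Optim.*, 4: 208-227.
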